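# What is special about time? On the geometry of tiered background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered background knowledge restricts a Markov equivalence class to a subclass represented by a tiered MPDAG. We ask how all the tiered MPDAGs of one CPDAG fit together. We show that the DAGs in any equivalence class are the vertices of an explicit polyhedron, and that the tiered subclasses are exactly the vertex sets of its faces. Tiered MPDAGs are also the only MPDAGs under which every DAG in the class has a unique nearest revision. This has consequences for arbitrary edge orientations: a minimal conflict consists of at most two orientations or of a cycle within a clique, and a majority vote among experts gives a tiered MPDAG once cycles are merged. Finally, the informativeness order of the tiered MPDAGs determines the undirected part of the CPDAG.

## 1 Introduction

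A completed partially directed acyclic graph (CPDAG) represents a class of Markov equivalent DAGs. Background knowledge selects a subclass, represented by a maximally oriented partially directed acyclic graph (MPDAG) (Meek, 1995). Bang and Didelez (2023) studied knowledge that sorts the variables into ordered tiers, such as the waves of a cohort study. They showed that the resulting *tiered MPDAGs* are chain graphs, and they compared pairs of tiered orderings that do not contradict each other.

We consider all tiered orderings at once, including contradictory ones, and ask: *what structure do the tiered MPDAGs of a CPDAG form when ordered by informativeness?*

For a complete CPDAG the answer is classical. The DAGs are permutations, hence the vertices of the permutohedron, and the tiered orderings are its faces. For other CPDAGs there seems to be little room for convex geometry. On $A-B-C$, the time points $(0,3,4)$ and $(4,3,0)$ are both consistent, but their average $(2,3,2)$ creates a v-structure. We show that this obstacle disappears on an exponential time scale, and that every CPDAG has a counterpart of the permutohedron.

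The question also matters in practice, since experts disagree. One then needs to locate the disagreement, to revise a working DAG, and to form a consensus. Tiers turn out to be the right tool for these tasks even when the experts' knowledge is not tiered.

Section 2 fixes notation. Section 3 constructs the polyhedron and characterises tiered knowledge, and Section 4 treats conflicting knowledge. Section 5 shows what the informativeness order reveals about the CPDAG, and Section 6 discusses earlier work. Terminology and cited results are in Sections A and B of the Supplement, and all proofs are in Sections C to F.

## 2 Background knowledge

Throughout, $\mathcal C$ is a CPDAG on a set $\mathbf V$ of $p$ nodes, and $[\mathcal C]$ is its equivalence class. The distance $d(\mathcal D,\mathcal D')$ between two of its DAGs is the number of edges they orient differently.

### 2.1 Restricted equivalence classes

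An *arrow* is an orientation of an edge of the skeleton. For a set $\mathcal R$ of arrows, $[\mathcal R]$ is the set of DAGs in $[\mathcal C]$ containing all of them. We call $\mathcal R$ *consistent* if $[\mathcal R]\neq\emptyset$. Its *MPDAG* $\mathcal G$ has the arrows common to all members of $[\mathcal R]$, and its other edges are undirected. For any partially directed graph $\mathcal G$ on the skeleton, $[\mathcal G]$ is the set of DAGs in $[\mathcal C]$ containing its arrows. For the MPDAG of $\mathcal R$, this set is $[\mathcal R]$.

Several MPDAGs are *compatible* if their classes share a DAG. We do not assume that background knowledge is correct.

### 2.2 Tiered background knowledge

**Definition 1 (Tiered class).** A *tiered ordering* is a map $\tau:\mathbf V\to\mathbb R$, whose level sets are the tiers. Its *cross-tier arrows* are the arrows $A\to B$ with $\tau(A)<\tau(B)$. Let $[\tau]$ be the set of DAGs in $[\mathcal C]$ containing them. If $[\tau]\ne\emptyset$, it is a *tiered class*, and its MPDAG is a *tiered MPDAG*. The *informativeness order* of $\mathcal C$ is the set of tiered classes ordered by inclusion.

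This is the notion of Bang and Didelez, except that we label tiers by real numbers. Their chain graph theorem and standard arguments give the following description.

**Lemma 1.** *A partially directed graph $\mathcal G$ is a tiered MPDAG of $\mathcal C$ if and only if it is a chain graph without flags that has the skeleton and v-structures of $\mathcal C$. In that case:*

1. *its chain components are chordal, and $[\mathcal G]$ is obtained by giving each of them an arbitrary moral orientation;*
2. *any clique of a chain component, in any order, can be placed first in a moral orientation of that component.*

In particular, an MPDAG is tiered exactly when it is a chain graph. Both $\mathcal C$ and every DAG in $[\mathcal C]$ are tiered.

## 3 Geometry of tiered MPDAGs

### 3.1 The polyhedron of an equivalence class

That $B$ is not a collider between $A$ and $C$ is a disjunction: $B$ precedes $A$ or $B$ precedes $C$. We replace it by the stronger, linear requirement that $B$ precedes their midpoint. No DAG is lost by doing so, because its nodes can be placed at times $2,4,8,\dots$

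**Definition 2 (Tier polyhedron).** Let $e_A$ be the unit vector of $A$ in $\mathbb R^{\mathbf V}$. The *rays* of $\mathcal C$ are

- $e_A-e_B$ for each arrow $A\to B$ of $\mathcal C$, and
- $2e_B-e_A-e_C$ for each unshielded triple $\langle A,B,C\rangle$ that is not a v-structure.

For a DAG $\mathcal D$, let $x_{\mathcal D}=(|\mathrm{pa}_{\mathcal D}(A)|)_{A\in\mathbf V}$. The *tier polyhedron* is
$$P(\mathcal C)=\operatorname{conv}\{x_{\mathcal D}:\mathcal D\in[\mathcal C]\}+\operatorname{cone}\{\text{rays of }\mathcal C\}.$$

**Theorem 1.** *Let $\mathcal C$ be a CPDAG.*

1. *The map $\mathcal D\mapsto x_{\mathcal D}$ is a bijection from $[\mathcal C]$ to the vertices of $P(\mathcal C)$.*
2. *A non-empty set of DAGs is the vertex set of a face if and only if it is a tiered class.*
3. *A tiered class is the vertex set of a bounded face if and only if the chain components of its MPDAG are complete. In particular, the bounded edges of $P(\mathcal C)$ are the covered edge reversals.*

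**Example 1.** Let $\mathcal C$ be $A-B-C$. The DAGs with source $A$, $B$ and $C$ give the points $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Adding the ray $(-1,2,-1)$ removes the side of this triangle between the first and the last point. Six vertex sets remain: three single DAGs, the two pairs containing $A\leftarrow B\to C$, and the whole class. These are the six tiered classes.

No polytope has this pattern, so unboundedness cannot be avoided. Note also that different faces may have the same vertex set.

Chickering (1995) showed that equivalent DAGs are connected by covered edge reversals. In our construction such a sequence is obtained by moving the time points along a straight line. The argument extends to ancestral knowledge, whose restricted classes need not be representable by MPDAGs (Fang et al., 2022).

**Corollary 1.** *Let $\mathcal S$ be the set of DAGs in $[\mathcal C]$ satisfying given statements of the forms "$X$ is a parent of $Y$", "$X$ is an ancestor of $Y$" and "$X$ is not an ancestor of $Y$". Any $\mathcal D,\mathcal D'\in\mathcal S$ are joined by $d(\mathcal D,\mathcal D')$ covered edge reversals that stay within $\mathcal S$.*

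### 3.2 Revising a DAG

Suppose that an analyst works with a DAG $\mathcal D\in[\mathcal C]$ and then receives knowledge $\mathcal G$ that contradicts it. Write $\mathcal G\circ\mathcal D$ for the directed graph that has the arrows of $\mathcal G$ and agrees with $\mathcal D$ on all other edges.

**Theorem 2.** *For an MPDAG $\mathcal G$ of $\mathcal C$, the following are equivalent:*

1. *$\mathcal G$ is tiered.*
2. *Every $\mathcal D\in[\mathcal C]$ has a unique nearest DAG in $[\mathcal G]$.*
3. *$\mathcal G\circ\mathcal D\in[\mathcal C]$ for every $\mathcal D\in[\mathcal C]$.*
4. *Whenever $\mathcal G$ and two further MPDAGs are pairwise compatible, all three are compatible.*

*If these hold, the nearest DAG is $\mathcal G\circ\mathcal D$.*

Conditions 2 to 4 make no reference to time, yet each of them forces the knowledge to be equivalent to a tiered ordering.

**Example 2.** Let $\mathcal C$ be a triangle and let $\mathcal D$ have the order $(B,C,A)$. The non-tiered knowledge $A\to B$ admits two nearest revisions, $(A,B,C)$ and $(C,A,B)$. They disagree on whether $C$ causes both other variables or is caused by both. The tiered knowledge $\tau(A)<\tau(B)=\tau(C)$ admits only the first.

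## 4 Combining background knowledge

### 4.1 Conflicts

Meek's rules propagate orientations over long distances, so a contradiction might be expected to require many statements scattered over the graph. This never happens. Let $\omega$ be the size of a largest clique in the undirected part of $\mathcal C$.

**Theorem 3.** *Every inclusion-minimal inconsistent set of arrows either has at most two elements or is a directed cycle within an undirected clique of $\mathcal C$.*

Hence an acyclic set of arrows is consistent as soon as all its subsets of size at most two are.

**Corollary 2.** *Let $\mathcal G_1,\dots,\mathcal G_k$ be MPDAGs of $\mathcal C$.*

1. *If they are incompatible, then at most $\max(2,\omega)$ of them are already incompatible. This bound is attained for every $\mathcal C$ that has an undirected edge.*
2. *If they are tiered, they are compatible unless two of them orient some edge in opposite ways. When they are compatible, their combined MPDAG is tiered and has exactly the union of their arrows.*

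### 4.2 Consensus

Bang and Didelez suggest settling disagreements by passing to coarser tiers. Voting on the MPDAGs can retain much more.

**Theorem 4.** *Let $\mathcal G_1,\dots,\mathcal G_k$ be arbitrary MPDAGs of $\mathcal C$. Let $\mathcal M$ have the arrows that occur in more than half of them, with all other edges undirected. Obtain $\mathcal M^*$ by making undirected every arrow that lies on a partially directed cycle of $\mathcal M$. Then $\mathcal M^*$ is a tiered MPDAG. It contains the arrows of every tiered MPDAG whose arrows all occur in $\mathcal M$.*

Thus the most informative tiered consensus is found by computing strongly connected components, without applying any orientation rule. If more than half of the experts are right, then so is $\mathcal M^*$. It is also at least as informative as any common coarsening of the orderings of a majority.

**Example 3.** Let $\mathcal C$ be an undirected star with centre $X$ and leaves $L_1,\dots,L_m$. Two experts give the orders $(L_1,X,L_2,\dots,L_m)$ and $(L_m,X,L_{m-1},\dots,L_1)$. Their only common coarsening has a single tier and orients nothing. In contrast, $\mathcal M^*$ orients $m-2$ of the $m$ edges.

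## 5 Comparing equivalence classes

Finally, we forget the variables and keep only which tiered classes are more informative than which. This loses nothing about the undirected part of the CPDAG.

**Theorem 5.** *For two CPDAGs, the following are equivalent:*

1. *Their informativeness orders are isomorphic.*
2. *Their equivalence classes are isometric under $d$.*
3. *Their undirected subgraphs are isomorphic after isolated nodes are deleted.*

This is a feature of Markov equivalence. The set of *all* acyclic orientations, for instance, forms the same cube for every tree on $p$ nodes.

## 6 Relation to other work

The acyclic orientations of a graph correspond to the regions of its hyperplane arrangement, and so to the vertices of a zonotope (Greene and Zaslavsky, 1983). Bandelt et al. (2018) study the regions of an arrangement that meet an open convex set, under the name of realisable complexes of oriented matroids. Their examples include the linear extensions of a partial order, and $\circ$ is the usual composition in that theory. Our proof of Theorem 1 shows that every Markov equivalence class is such a complex. Chalopin et al. (2024) realise every convex geometry by the orthants meeting a cone, which likewise turns disjunctions into linear inequalities.

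Within graphical modelling, the closest construction is the DAG associahedron of Mohammadi et al. (2018). Its vertices correspond to all minimal independence maps, so in general they include DAGs outside the equivalence class. Bernstein and Tetali (2017) study random walks on the graph of reversals within a class. We are not aware of an earlier description of the tiered classes as the faces of a polyhedron.

Chain graphs without flags were studied by Studený (2004) and by van der Zander and Liśkiewicz (2016), and we claim no novelty for Lemma 1. Condition 3 of Theorem 2 says that $[\mathcal G]$ is gated in the sense of Dress and Scharlau (1987). That gated sets have unique nearest points and good intersection properties is classical. The content of Theorem 2 is that these properties single out tiers. For interventions, the union property in Corollary 2 is due to Ghassami et al. (2018).

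Consistency of background knowledge can be decided in polynomial time (Dor and Tarsi, 1992; Meek, 1995; Fang et al., 2022). Theorem 3 goes further by bounding and describing the minimal obstructions. The neighbourhood inclusions in its proof appear, for consistent knowledge, in the characterisation of MPDAGs by Fang et al. (2022, Theorem 1). Our elimination step follows the idea of Dor and Tarsi.

## 7 Discussion

The tiered MPDAGs of a CPDAG are to its equivalence class what ordered partitions are to permutations. They describe the faces of a polyhedron, they are exactly the MPDAGs that allow an unambiguous revision, and their order determines the undirected part of the CPDAG. They also govern knowledge that is not tiered, confining conflicts to pairs and cliques and providing a canonical consensus.

All results assume a given CPDAG, and hence no latent confounding. We have not addressed errors in the CPDAG itself.

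# Supplement

## A Terminology

A triple $\langle A,B,C\rangle$ is *unshielded* if $B$ is adjacent to the distinct, non-adjacent nodes $A$ and $C$. It is a *v-structure* if $A\to B\leftarrow C$, and a *flag* if $A\to B-C$. An arrow $A\to B$ of a DAG is *covered* if $\mathrm{pa}(B)=\mathrm{pa}(A)\cup\{A\}$.

A cycle is *partially directed* if it contains an arrow and all its arrows point the same way around it. This includes directed cycles. A *chain graph* has no such cycle. Its *chain components* are the connected components of its undirected part. They are induced subgraphs, and they can be numbered so that all arrows point to higher numbers.

An undirected graph is *chordal* if every cycle of length at least four has a chord. An orientation is *moral* if it is acyclic and has no v-structure. Within an undirected graph, $N[X]$ consists of $X$ and its neighbours, and $X$ is *simplicial* if $N[X]$ is a clique. An arrow $X\to Y$ is *dominating* if $N[Y]\subseteq N[X]$.

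## B Previous results

We use the following results.

**(B1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

**(B2)** Every tiered MPDAG is a chain graph (Bang and Didelez, 2023, Theorem 1).

**(B3)** A chordal graph is complete or has two non-adjacent simplicial nodes (Dirac, 1961). Hence, if a clique does not contain all nodes, there is a simplicial node outside it.

**(B4)** Reversing one arrow of a DAG gives a Markov equivalent DAG if and only if the arrow is covered (Chickering, 1995).

**(B5)** Within $[\mathcal C]$, each statement in Corollary 1 is equivalent to a set of clauses of the form "$X$ has a child in $\mathbf Y$" (Fang et al., 2022, Theorem 3).

**(B6)** Two connected graphs with isomorphic line graphs are isomorphic, unless one is a triangle and the other a star with three leaves (Whitney, 1932).

## C Proofs for Section 2

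### C.1 Proof of Lemma 1

Every MPDAG has the skeleton and v-structures of $\mathcal C$. It has no flag $A\to B-C$, since by (B1) the arrow $A\to B$ determines the direction of the second edge. A tiered MPDAG is a chain graph by (B2).

Conversely, let $\mathcal G$ have the stated properties. On a chordless cycle of length at least four, every DAG in $[\mathcal C]$ has a v-structure, and this is directed in $\mathcal G$. Hence the chain components are chordal.

Every member of $[\mathcal G]$ is moral on each component, since its v-structures are directed in $\mathcal G$. In the other direction, orient each component morally. This creates no directed cycle, as $\mathcal G$ is a chain graph. It creates no v-structure, as $\mathcal G$ has no flag. Statement 1 follows from (B1).

For statement 2, repeatedly delete a simplicial node outside the clique, using (B3). List the clique first, followed by the other nodes in reverse order of deletion. The parents of every node then form a clique, so the orientation is moral.

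By statement 2, every undirected edge of $\mathcal G$ takes both directions in $[\mathcal G]$. Hence $\mathcal G$ is an MPDAG. Numbering the components along the arrows gives a tiered ordering whose cross-tier arrows are exactly those of $\mathcal G$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 1

Let
$$T=\{t\in\mathbb R^{\mathbf V}:\langle t,r\rangle<0\text{ for all rays }r\},$$
and define $\overline T$ by the corresponding weak inequalities. We proceed in three steps.

**Step 1: every tiered class is $[t]$ for some $t\in\overline T$.** Let $\mathcal G$ be tiered. Number its chain components along the arrows, and put $t_{\mathcal G}=2^i$ on the $i$th component. Then $[t_{\mathcal G}]=[\mathcal G]$.

The inequalities for the arrows of $\mathcal C$ hold strictly. Consider an unshielded triple $\langle A,B,C\rangle$ that is not a v-structure. If it has an arrow out of $B$ in $\mathcal G$, say $B\to C$, then
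$$2t_{\mathcal G}(B)\le t_{\mathcal G}(C)<t_{\mathcal G}(A)+t_{\mathcal G}(C).$$
Otherwise both edges are undirected, as there are no flags, and the weak inequality holds with equality.

So $t_{\mathcal G}\in\overline T$, and $t_{\mathcal G}\in T$ if all components are complete. In particular $t_{\mathcal D}\in T$ for every $\mathcal D\in[\mathcal C]$. Thus $T$ is non-empty, and $\overline T$ is its closure.

**Step 2: $[t]\neq\emptyset$ for every $t\in\overline T$.** First let $t\in T$ have no ties between adjacent nodes, and orient all edges towards larger values. The result is acyclic and contains the arrows of $\mathcal C$. A new v-structure $A\to B\leftarrow C$ would give $2t(B)>t(A)+t(C)$, which is excluded. So this DAG lies in $[\mathcal C]$.

For general $t\in\overline T$, choose such a point of $T$ close enough to $t$ to preserve all strict inequalities between coordinates of $t$. Its DAG lies in $[t]$.

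**Step 3: the faces.** For every $t$ and every $\mathcal D\in[\mathcal C]$,
$$\langle t,x_{\mathcal D}\rangle=\sum_{A\to B\text{ in }\mathcal D}t(B)\le\sum_{\text{edges }\{A,B\}}\max\{t(A),t(B)\},$$
with equality if and only if $\mathcal D\in[t]$.

The functional $\langle t,\cdot\rangle$ is bounded above on $P(\mathcal C)$ exactly when $t\in\overline T$. By Step 2, it is then maximal at $x_{\mathcal D}$ exactly when $\mathcal D\in[t]$. Its set of maximisers is the face
$$F_t=\operatorname{conv}\{x_{\mathcal D}:\mathcal D\in[t]\}+\operatorname{cone}\{\text{rays }r:\langle t,r\rangle=0\}.$$
Every non-empty face arises in this way, and so contains some $x_{\mathcal D}$.

For $t=t_{\mathcal D}$, the face is the single point $x_{\mathcal D}$, and no other DAG attains the maximum. This proves statement 1. The vertex set of $F_t$ is therefore $[t]$, and Steps 1 and 2 give statement 2.

The face $F_t$ is bounded if and only if $t\in T$. In that case $t$ is not constant on any unshielded triple. Since $t$ is constant on each chain component of the MPDAG of $[t]$, these components are complete. The converse was shown in Step 1.

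A tiered class with complete components has exactly two members if and only if its MPDAG has exactly one undirected edge. So the ends of a bounded edge differ in one arrow. Conversely, let two members of $[\mathcal C]$ differ in one arrow. Their common arrows define an MPDAG with one undirected edge. It is a chain graph, since a partially directed cycle would be a directed cycle in one of the two DAGs. Hence the two DAGs span a bounded edge, and (B4) completes statement 3. ∎

### D.2 Proof of Corollary 1

We may assume $p\geq2$. Describe $\mathcal S$ by clauses as in (B5), deleting from each $\mathbf Y$ the nodes not adjacent to $X$. Let $T'$ be the open convex subset of $T$ on which, for every clause,
$$|\mathbf Y|\,t(X)<\sum_{Y\in\mathbf Y}t(Y).$$
A point of $T'$ without ties between adjacent nodes defines a DAG in $[\mathcal C]$, by Step 2 above. This DAG satisfies every clause.

Conversely, take a DAG in $\mathcal S$ and assign the value $p^i$ to the $i$th node of a topological order. This point lies in $T$, as in Step 1. It lies in $T'$ because a child $Y$ of $X$ has $t(Y)\ge p\,t(X)>|\mathbf Y|\,t(X)$.

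Choose such points for $\mathcal D$ and $\mathcal D'$. After a small perturbation, the segment between them avoids all intersections of two distinct hyperplanes $\{t(A)=t(B)\}$, as these have codimension two. The segment stays in $T'$. Along it, each edge on which $\mathcal D$ and $\mathcal D'$ differ is reversed once, one edge at a time, and no other edge is reversed. The reversals are covered by (B4). ∎

### D.3 Two lemmas

The first lemma shows that an arrow which is not dominating implies a further split into tiers. The second shows that dominating arrows can only conflict by forming a cycle.

**Lemma D.1.** *Let $\mathcal G$ be tiered, and let $\langle X,Y,Z\rangle$ be an unshielded triple in a chain component $H$. Let $\mathbf U$ be the connected component of $Z$ in $H\setminus N[X]$. In every DAG of $[\mathcal G]$ containing $X\to Y$, all edges between $H\setminus\mathbf U$ and $\mathbf U$ point into $\mathbf U$. Consequently, there is a tiered MPDAG $\mathcal G'$ with*
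$$[\mathcal G]\cap[X\to Y]\subseteq[\mathcal G']\subsetneq[\mathcal G].$$

*Proof.* Suppose such a DAG contains $U\to W$ with $U\in\mathbf U$ and $W\in H\setminus\mathbf U$. Then $W$ is a neighbour of $X$. Take a shortest path from $Y$ to $U$ within $\mathbf U\cup\{Y\}$, and put $X$ in front of it. All consecutive triples on this path are unshielded, so morality directs it from $X$ to $U$. Acyclicity now gives $X\to W$. But then $X\to W\leftarrow U$ is a v-structure in $H$, a contradiction.

Number the components of $\mathcal G$ along the arrows, and add $1/2$ on $\mathbf U$. The class of this ordering lies in $[\mathcal G]$ and contains the non-empty set $[\mathcal G]\cap[X\to Y]$. It is smaller than $[\mathcal G]$ because it orients $Y-Z$. ∎

**Lemma D.2.** *Let $H$ be chordal, let $K$ be a maximal clique, and let $\mathcal R$ be an acyclic set of dominating arrows on $H$. There is an ordering of $H\setminus K$ such that placing any ordering of $K$ before it gives a moral orientation containing all arrows of $\mathcal R$ not lying within $K$. In particular, some moral orientation contains $\mathcal R$.*

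*Proof.* If $X\to Y$ is dominating and $Y\in K$, then $K\subseteq N[X]$, so $X\in K$ by maximality. Hence no arrow of $\mathcal R$ enters $K$ from outside.

If $H\ne K$, take a simplicial node outside $K$ and follow arrows of $\mathcal R$ for as long as possible. The walk stays outside $K$. All its nodes are simplicial, since the sets $N[\cdot]$ can only shrink. By acyclicity it ends at a node with no outgoing arrow in $\mathcal R$. Place this node last, delete it, and repeat; the hypotheses are preserved. In the resulting orientation all parent sets are cliques.

For the final claim, order $K$ in agreement with $\mathcal R$. ∎

### D.4 Proof of Theorem 2

**1 ⇒ 3.** The v-structures of $\mathcal D$ are directed in $\mathcal G$, so $\mathcal D$ is moral on each chain component of $\mathcal G$. Apply Lemma 1.

**3 ⇒ 2.** The DAG $\mathcal G\circ\mathcal D$ lies in $[\mathcal G]$. It differs from $\mathcal D$ only on edges on which every member of $[\mathcal G]$ does. Hence it is the unique nearest member.

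**3 ⇒ 4.** Take $\mathcal D$ in the classes of both further MPDAGs. None of their arrows is opposed by an arrow of $\mathcal G$. So $\mathcal G\circ\mathcal D$ lies in all three classes.

For the remaining implications, suppose that $\mathcal G$ is not tiered. By Lemma 1 it has a partially directed cycle, and we take a shortest one. Since $\mathcal C$ is a chain graph, this cycle is undirected in $\mathcal C$. If its length were at least four, it would have a chord, and one of the two resulting shorter cycles would be partially directed. Hence it is a triangle.

If the triangle had two arrows $A\to B\to C$, then $A\to C$ would hold throughout $[\mathcal G]$ and point against the cycle. So $\mathcal G$ contains
$$A\to B,\qquad B-C,\qquad C-A.\tag{$*$}$$

**Condition 4 fails.** The MPDAGs of $\{B\to C\}$ and $\{C\to A\}$ are each compatible with $\mathcal G$. They are compatible with each other by Lemma 1(2), applied to $\mathcal C$. The three together contain a directed cycle.

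**Condition 2 fails.** Choose a tiered $\mathcal G^*$ whose class is minimal subject to containing $[\mathcal G]$. By Lemma D.1, every arrow of $\mathcal G$ within a chain component of $\mathcal G^*$ is dominating there. The triangle $(*)$ lies in one such component $H$. Let $K$ be a maximal clique of $H$ containing it.

The arrows of $\mathcal G$ within $K$ form a strict partial order $\prec$, as they are the arrows common to a set of total orders. Orient the other components as in a fixed member of $[\mathcal G]$, and apply Lemma D.2 to $H$. This fixes all edges not within $K$, in such a way that every ordering of $K$ gives a DAG in $[\mathcal C]$. That DAG lies in $[\mathcal G]$ if the ordering extends $\prec$.

If $A\prec W\prec B$, then $W$ is incomparable with $C$, and we may replace $B$ by $W$ in $(*)$. So assume that no such $W$ exists. Order $K$ in three blocks:

- the nodes outside $\{A,B,C\}$ that precede one of $A,B,C$ under $\prec$;
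- the nodes $A,B,C$;
- the remaining nodes.

Fix orders extending $\prec$ within the first and last blocks. No relation of $\prec$ leads from a later block to an earlier one. Hence the whole ordering extends $\prec$ whenever $A$ comes before $B$.

Let $\mathcal D$ be given by the middle block $(B,C,A)$. Every member of $[\mathcal G]$ reverses $B\to A$. To be acyclic, it must also reverse $B\to C$ or $C\to A$. Its distance from $\mathcal D$ is therefore at least two. The middle blocks $(A,B,C)$ and $(C,A,B)$ give two members of $[\mathcal G]$ at distance exactly two. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 3

Let $\mathcal R$ be minimally inconsistent with $|\mathcal R|\ge3$. Choose a tiered $\mathcal G$ whose class is minimal subject to the following property: any two arrows of $\mathcal R$ occur together in a member of $[\mathcal G]$. This is possible because $\mathcal C$ has the property. No arrow of $\mathcal R$ is opposed by $\mathcal G$. Let $\mathcal R_0$ consist of the arrows of $\mathcal R$ whose edges are undirected in $\mathcal G$.

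We claim that every $X\to Y$ in $\mathcal R_0$ is dominating in its chain component. Otherwise, take $\mathcal G'$ from Lemma D.1, and let $a,b\in\mathcal R$. The class $[\mathcal G']$ contains $[\mathcal G]\cap[X\to Y]$, so it meets both $[a]$ and $[b]$. These two sets also meet each other. By Theorem 2, $[\mathcal G']\cap[a]\cap[b]\ne\emptyset$. As $a$ and $b$ were arbitrary, this contradicts the minimality of $[\mathcal G]$.

If $\mathcal R_0$ were acyclic, Lemma D.2 and Lemma 1 would give a DAG in $[\mathcal G]$ containing $\mathcal R$. So $\mathcal R_0$ contains a directed cycle, which equals $\mathcal R$ by minimality. This cycle lies in one chain component of $\mathcal G$. The sets $N[\cdot]$ can only shrink along it, so they are all equal. Its nodes therefore form a clique that is undirected in $\mathcal G$, and hence in $\mathcal C$. ∎

### E.2 Proof of Corollary 2

For statement 1, the union of the arrows contains an inconsistent set of size at most $\max(2,\omega)$, by Theorem 3. Select one MPDAG for each of these arrows.

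If $\omega=2$, the two directions of an undirected edge attain the bound. If $\omega\geq3$, take a directed cycle through a largest undirected clique, and one MPDAG for each of its arrows. Any $\omega-1$ of them are compatible by Lemma 1(2), but all $\omega$ are not.

For statement 2, suppose that there are no opposite arrows, and let $\mathcal G$ have the union of the arrows. By Theorem 2, every $\mathcal D\in[\mathcal C]$ satisfies
$$\mathcal G\circ\mathcal D=\mathcal G_1\circ(\cdots\circ(\mathcal G_k\circ\mathcal D))\in[\mathcal C].$$
So the MPDAGs are compatible. An undirected edge of $\mathcal G$ is undirected in $\mathcal C$, so it takes both directions in $\mathcal G\circ\mathcal D$ as $\mathcal D$ varies. Hence $\mathcal G$ is the combined MPDAG, and it is tiered by Theorem 2. ∎

### E.3 Proof of Theorem 4

Regard the undirected edges of $\mathcal M$ as traversable in both directions. The arrows of $\mathcal M^*$ are then the edges between different strongly connected components of $\mathcal M$. So $\mathcal M^*$ is a chain graph, and these are its chain components.

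Let $\mathcal G$ be tiered with all its arrows in $\mathcal M$. A partially directed cycle of $\mathcal M$ through an arrow of $\mathcal G$ would be partially directed in $\mathcal G$, which is impossible. Hence $\mathcal M^*$ retains the arrows of $\mathcal G$. In particular it retains those of $\mathcal C$.

Any two arrows of $\mathcal M$ occur together in some $\mathcal G_i$, since two majorities intersect. Thus $\mathcal M^*$ has exactly the v-structures of $\mathcal C$.

By Lemma 1, it remains to exclude a flag $X\to Y-Z$ in $\mathcal M^*$. The edge $Y-Z$ is undirected in $\mathcal C$. So is $X-Y$, because $\mathcal C$ has no flag. Apply Lemma D.1 to this triple in its chain component $H$ of $\mathcal C$. Every $\mathcal G_i$ containing $X\to Y$ directs all edges between $H\setminus\mathbf U$ and $\mathbf U$ into $\mathbf U$, and therefore so does $\mathcal M$.

However, $Z\in\mathbf U$ and $Y\notin\mathbf U$ lie in the same strongly connected component of $\mathcal M$, and this component is contained in $H$. A path from $Z$ to $Y$ within it would have to leave $\mathbf U$, a contradiction. ∎

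## F Proofs for Section 5

### F.1 Proof of Theorem 5

In this proof, edges and arrows refer to the undirected part of $\mathcal C$, and $\bar a$ is the reverse of the arrow $a$.

**3 ⇒ 2.** This follows from Lemma 1(1).

**1 ⇒ 2.** The minimal tiered classes are the single DAGs. By Theorem 1 and Corollary 1, the tiered classes with exactly two members are the pairs at distance one. So the order determines the graph of covered edge reversals. By Corollary 1, distance in this graph is $d$.

**2 ⇒ 1.** If $\mathcal D$ and $\mathcal D'$ differ only in that $\mathcal D$ contains $a$, then
$$[a]=\{\mathcal D'':d(\mathcal D'',\mathcal D)<d(\mathcal D'',\mathcal D')\}.$$
By Corollary 1 such a pair exists for every arrow $a$. It also shows that distinct arrows give distinct sets. An isometry therefore induces a bijection of arrows that respects reversal and preserves which DAGs contain which arrows. It preserves the classes of MPDAGs, and by Theorem 2(2) it preserves the tiered classes.

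**2 ⇒ 3.** We show that this bijection of arrows also preserves which edges share a node.

By Theorem 3 and Lemma 1(2), the minimally inconsistent triples are exactly the directed triangles. Hence triangles are preserved. Call arrows $a,c$ on different edges *close* if $\bar a$ and $c$ lie on a common directed triangle. We declare arrows *linked* in two situations:

- (a) The arrows $a,b,c$ are linked if $a$ and $b$ are both close to $c$ and $\{a,b\}$ is inconsistent.
- (b) Arrows $a,b$ on different edges are linked if $\{a,b\}$ is inconsistent and both $\bar a$ and $\bar b$ are covered in some member of $[\mathcal C]$.

Isometries preserve both situations, the second by (B4).

*Linked arrows have the same head.* In (a), write $c$ as $Y\to X$. Then $a$ is $Z\to X$ or $Y\to Z$, and $b$ is $W\to X$ or $Y\to W$, where $Z$ and $W$ are common neighbours of $X$ and $Y$. If $Z$ and $W$ are equal or adjacent, all these nodes lie in a clique, and $\{a,b\}$ is consistent by Lemma 1(2). So they are distinct and non-adjacent. If $b$ is $Y\to W$, placing $\{X,Y,Z\}$ first, in an order containing $a$, shows that $\{a,b\}$ is consistent. The same holds with $a$ and $b$ exchanged. Hence all three arrows have head $X$.

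In (b), the two edges must share a node, since disjoint covered arrows can be reversed one after the other. They do not lie in a triangle, by Lemma 1(2). So they form an unshielded triple. If one of $a,b$ pointed away from the middle node, placing the other edge first would show consistency. Hence both point into the middle node.

*Arrows $A\to B$ and $C\to B$ with $A,C$ distinct and non-adjacent are joined by a chain of links.* Let $H$ be their chain component.

Suppose first that $H\setminus\{B\}$ contains a path from $A$ to $C$, and let $A=A_0,\dots,A_m=C$ be a shortest one. By chordality, $B$ is adjacent to every $A_i$. For $0<i<m$, the arrows $A_{i-1}\to B$ and $A_{i+1}\to B$ are inconsistent and both close to $A_i\to B$. So (a) gives the chain.

Otherwise, $H$ is the union of two connected induced subgraphs meeting only in $B$, one containing $A$ and the other containing $C$. Orient them morally, starting with $(B,A)$ and $(B,C)$ respectively. The union is moral, and it remains so if either $B\to A$ or $B\to C$ is reversed. By Lemma 1 and (B4), situation (b) applies.

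It follows that two edges share a node if and only if they lie in a triangle or have orientations joined by a chain of links. An isometry therefore induces an isomorphism between the line graphs of the undirected subgraphs. Apply (B6) to each connected component. The exceptional case is excluded because triangles are preserved. ∎
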